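# Distributed resource allocation with an order-optimal gradient budget for every agent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $N$ agents that minimize a sum of private convex costs subject to any number of linear demand equations. Agent $i$ controls $n^i$ variables in a compact convex set, on which its subgradients have a known bound. We show that a feasible allocation with error $\varepsilon$, relative to the sum of the agents' cost scales, can be found while each agent $i$ evaluates its subgradient at most $\lceil 12(2n^i+1)\ln(27/\varepsilon)\rceil$ times. Up to a constant factor, this is the worst-case number that the agent needs to minimize its own cost alone. It does not depend on the other agents or on the coupling, and it requires no smoothness, strong convexity or function values. The algorithm is an event-triggered primal-dual flow that converges exponentially. In a randomized version, any agent with a smooth, strongly convex cost of condition number $\kappa^i$ may instead sample at rate $1+\sqrt{\kappa^i}$. The results concern oracle complexity. The algorithm repeatedly solves a surrogate problem that needs no gradient evaluations, and we do not bound the arithmetic or communication spent on it.**

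## I. Introduction

The agents of a resource allocation network are seldom alike. One may be a generator with a quadratic fuel curve, and another a plant whose marginal cost comes out of a long simulation. Most first-order distributed algorithms nevertheless ask every agent for a gradient at every step, and the number of steps is set by the whole problem. We ask whether an agent has to work harder because it belongs to a network.

We consider the problem

$$
F^\star=\min\ F(\mathbf x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N A^ix^i=b,\quad x^i\in\Omega^i\subset\mathbb R^{n^i}. \tag{1}
$$

Agent $i$ is a cluster of $n^i$ subagents, and its cost need not be separable over them. The number of demand equations is arbitrary.

For one demand equation and no local constraints, Kia, Wei and Chen [1] give a transformed primal-dual flow. It converges exponentially for strongly convex costs with locally Lipschitz gradients, and asymptotically for convex costs. They observe that continuous-time rates can be inflated by rescaling time, and they leave several demands and discrete time to future work. We measure speed by each agent's number of gradient evaluations, which rescaling does not change.

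For smooth, strongly convex costs, $O(\sqrt\kappa\ln(1/\varepsilon))$ evaluations per agent suffice, where $\kappa$ is a condition number common to all agents [2]. Without strong convexity, methods of this type have counts polynomial in $1/\varepsilon$ [3]. A cutting-plane method [4] converges exponentially for convex costs, but it calls every agent $O(\bar n\ln(1/\varepsilon))$ times, where $\bar n=\sum_i n^i$.

The closest earlier work is by Dong, Jiang, Lee, Padmanabhan and Ye [5]. They keep inner and outer approximations of each epigraph and choose adaptively which cost to query. In their normalization of the error, this takes $O(\bar n\ln(\bar n/\varepsilon))$ calls in total. That bound does not say how the calls are divided, so its guarantee for a single agent still grows with the network. Separate counts for separate oracles are available in smooth settings [6], [7], and [8] studies saddle-point problems with one low-dimensional block.

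We prove the following results, assuming compact convex local sets and known subgradient bounds.

- For convex costs, an event-triggered flow stays feasible and its error decays like $e^{-t}$. Apart from a start-up term, agent $i$ takes $O(n^it)$ samples by time $t$ (Theorem 4.1).
- For a prescribed relative error $\varepsilon$, every agent can be held simultaneously to $O(n^i\ln(1/\varepsilon))$ evaluations, with an absolute constant (Theorem 4.2). For small $\varepsilon$, this worst-case order is optimal for each agent.
- In the same run, smooth and strongly convex agents may sample at rate $O(\sqrt{\kappa^i})$ while the others keep the rate $O(n^i)$. These guarantees hold in expectation (Theorem 4.3).

Section V treats discrete time, agents that only respond to prices, and monotone equilibrium problems. The method is computationally much heavier than those of [1], [2]. It uses integrals in dimension $2n^i$, and we make no polynomial-time claim. The samples of different agents may also have to be taken one after another.

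Several ingredients are borrowed. The local model is a Fitzpatrick function [9], used as an accuracy certificate in the spirit of [10]. The barrier is a power of the characteristic function of a cone [11]. Selecting queries through a volume potential for each block is the idea of [5], and raising the weight of a queried agent resembles Clarkson's reweighting [12]. The update for smooth agents is the gradient extrapolation of [13], driven by Poisson clocks as in [14]. The new element is the Lyapunov function (6), which bounds the optimality gap and an exponential of every agent's sample count at once.

## II. Notation and Preliminaries

We let $\mathcal V=\{1,\dots,N\}$ and write stacked variables in bold, as in $\mathbf x=(x^1,\dots,x^N)$. The Euclidean norm is $|\cdot|$. Each agent also has a norm $\|\cdot\|$ of its own, with dual norm $\|\cdot\|_*$. The upper right Dini derivative is $D^+$.

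The support function of a compact convex set $X$ is $\sigma_X(\mathbf y)=\max_{\mathbf x\in X}\mathbf y^\top\mathbf x$, and its subgradients are the maximizers. A vector $g$ is a subgradient of $f:\Omega\to\mathbb R$ at $z$ if $f(z')\ge f(z)+g^\top(z'-z)$ for all $z'\in\Omega$. If $h$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, then [17, Theorem 2.1.5]

$$
h(w)\ge h(w')+\nabla h(w')^\top(w-w')+\tfrac1{2L}|\nabla h(w)-\nabla h(w')|^2. \tag{2}
$$

**Lemma 2.1 (Grünbaum's inequality [15, Lemma 5.12]):** *Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.*

## III. Problem Statement

Let $X$ be the feasible set of (1).

**Assumption 1:** The set $X$ is nonempty. Each $\Omega^i$ is compact, convex and contained in the unit ball of agent $i$'s norm.

The last condition can always be met by translating the variables and scaling the norm.

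**Assumption 2:** Each $f^i:\Omega^i\to\mathbb R$ is convex. Given $z\in\Omega^i$, the oracle of agent $i$ returns a subgradient $g$ at $z$ with $\|g\|_*\le R^i$, where $R^i>0$ is known.

A *sample* of agent $i$ is a pair $(z,g)$ in which $z\in\Omega^i$ and $g$ is a subgradient at $z$ with $\|g\|_*\le R^i$. The number $R^i$ is the agent's cost scale, since $f^i$ varies by at most $2R^i$ on $\Omega^i$. We put $\bar R=\sum_iR^i$ and seek $\mathbf x\in X$ with

$$F(\mathbf x)-F^\star\le\varepsilon\bar R.$$

Our benchmark is the complexity of an isolated agent.

**Lemma 3.1 (Lower bound for one agent [4], [16]):** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and suppose a deterministic method finds an $\varepsilon$-minimizer on $[-1,1]^n$ of every convex function that is $1$-Lipschitz in the $\ell_\infty$ norm. Then it makes at least $cn\ln(1/\varepsilon)$ oracle calls in the worst case, even if the oracle also returns function values.*

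Consider (1) with no coupling, a cube as $\Omega^i$, and all other costs zero. By Lemma 3.1, agent $i$ needs $cn^i\ln(R^i/(\varepsilon\bar R))\ge\frac c2n^i\ln(1/\varepsilon)$ calls whenever $\sqrt\varepsilon\le\min\{\varepsilon_0,R^i/\bar R\}$. Our objective is to attain this order for all agents at once, under any coupling.

## IV. Event-triggered primal-dual algorithm

We first describe the quantities kept by one agent, omitting its index. Let

$$p=2n+1,\qquad \mathcal Q=\{(\xi,\eta):\|\xi\|\le2,\ \|\eta\|_*\le R\},$$

and let $\pi$ be the uniform probability measure on $\mathcal Q$. A point of $\mathcal Q$ is a candidate for the agent's allocation and marginal cost. The samples $(z_j,g_j)$ taken so far define the convex model

$$
\varphi(\xi,\eta)=\max\Big\{-R,\ \max_j\big[\eta^\top z_j+g_j^\top(\xi-z_j)\big]\Big\}. \tag{3}
$$

Given an allocation $x$, a price $y\in\mathbb R^n$ and a scalar $q$, define the slack

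$$s(\xi,\eta)=q+\varphi(\xi,\eta)-\eta^\top x-\xi^\top y.$$

We call $(x,y,q)$ *admissible* if $\min_{\mathcal Q}s>0$. The admissible triples form an open convex set. On it, for a weight $\lambda>0$ and any function $h$ on $\mathcal Q$, put

$$
B=\lambda\Big(\int s^{-p}\,d\pi\Big)^{1/p},\qquad
\langle h\rangle=\frac{\int h\,s^{-p-1}d\pi}{\int s^{-p-1}d\pi}, \tag{4}
$$

$$
v=\langle\xi\rangle,\qquad u=\langle\eta\rangle,\qquad \delta=u^\top v-\langle\varphi\rangle. \tag{5}
$$

The agents are coupled through the function

$$
J(\mathbf x,\mathbf y,\mathbf q)=\sigma_X(-\mathbf y)+\sum_{i\in\mathcal V}(q^i+B^i). \tag{6}
$$

The algorithm starts from any $\mathbf x(0)\in X$, with no samples and $\lambda^i(0)=(R^i)^2$. At each instant, $(\mathbf y,\mathbf q)$ minimizes $J(\mathbf x,\cdot,\cdot)$ over admissible values. While $\delta^i<B^i$ for all $i$, the state follows

$$
\dot x^i=v^i-x^i,\qquad \dot\lambda^i=-3\lambda^i. \tag{7a}
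$$

Otherwise an event occurs, and every agent with $\delta^i\ge B^i$ performs the update

$$
\text{call the oracle at }v^i,\qquad\text{add the sample to }\varphi^i,\qquad \lambda^i\leftarrow e^{1/(3p^i)}\lambda^i. \tag{7b}
$$

The minimizer is then recomputed, so several events may occur at the same $t$. If $k^i(t)$ counts the samples of agent $i$, then

$$
\lambda^i(t)=(R^i)^2\exp\Big(\frac{k^i(t)}{3p^i}-3t\Big). \tag{8}
$$

The analysis rests on three lemmas. The first shows that $J$ controls both the error and the weights.

**Lemma 4.1 (Bounds implied by admissibility):** *Let $\mathbf x,\mathbf x'\in X$, and let every agent's triple be admissible. Then each agent satisfies*

$$
q-y^\top x'>f(x)-f(x'), \tag{9}
$$

$$
\lambda/B\le\max_{\mathcal Q}s<4(q-y^\top x')+14R. \tag{10}
$$

*Consequently,*

$$
F(\mathbf x)-F^\star+\sum_iB^i\le J,\qquad \Big(\sum_i\sqrt{\lambda^i}\Big)^2\le J\,(4J+14\bar R). \tag{11}
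$$

*Proof:* Let $g$ be a subgradient at $x$ with $\|g\|_*\le R$. For every sample,

$$g^\top z_j+g_j^\top(x'-z_j)\le g^\top z_j+f(x')-f(z_j)\le g^\top x+f(x')-f(x).$$

Also, $-R\le g^\top x'\le g^\top x+f(x')-f(x)$. Hence

$$0<s(x',g)\le q+f(x')-f(x)-y^\top x',$$

which is (9).

We have $\varphi\le4R$ on $\mathcal Q$ and $\varphi(\xi,0)\le3R$. Evaluate $s>0$ at $\eta=0$ and at a $\xi$ with $\xi^\top y=2\|y\|_*$. This gives the first inequality in

$$
2\|y\|_*<q+3R,\qquad q<2(q-y^\top x')+3R. \tag{12}
$$

The second follows from the first because $y^\top x'\le\|y\|_*$. Therefore

$$s\le q+5R+2\|y\|_*<2q+8R<4(q-y^\top x')+14R.$$

Since (4) gives $B\ge\lambda/\max s$, this proves (10).

For every $\mathbf x'\in X$ we have $J\ge\sum_i(q^i-y^{i\top}x'^i+B^i)$. Taking $\mathbf x'$ optimal and using (9) gives the first part of (11). In particular $\sum_iB^i\le J$. By (10), $\sum_i\lambda^i/B^i\le4J+14\bar R$. The Cauchy–Schwarz inequality now gives the second part. ∎

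The next lemma shows that a sample pays for the increase of the weight.

**Lemma 4.2 (Effect of a sample):** *Fix an admissible triple, and let $(z,g)$ be a sample with*

$$
\delta-(z-v)^\top(g-u)\ge\tfrac12\langle s\rangle. \tag{13}
$$

*Add this sample to $\varphi$ and multiply $\lambda$ by $e^{1/(3p)}$. Then the triple remains admissible and $B$ does not increase.*

*Proof:* The new slack is $s^+=\max\{s,s'\}$, where

$$s'(\xi,\eta)=q+\eta^\top z+g^\top(\xi-z)-\eta^\top x-\xi^\top y$$

is affine. Admissibility is thus preserved. With averages taken for the old slack, $\langle s'-s\rangle$ equals the left side of (13). Hence $\langle s'\rangle\ge\frac32\langle s\rangle$.

Write $\omega=(\xi,\eta)$. Since $s$ is convex, the set

$$\mathcal C=\{(\tau,\tau\omega,r):\tau>0,\ \omega\in\mathcal Q,\ r\ge\tau s(\omega)\}\subset\mathbb R^{2n+2}$$

is a convex cone. The Jacobian of this parametrization is $\tau^{2n}=\tau^{p-1}$. Integrating first in $r$ and then in $\tau$ gives, for $j\in\{0,1\}$ and continuous $h$,

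$$
\int_{\mathcal C}\tau^jh(\omega)e^{-r}=(p-1+j)!\int_{\mathcal Q}h\,s^{-p-j}\,d\omega. \tag{14}
$$

Normalize $e^{-r}$ on $\mathcal C$ to a log-concave probability density. By (14), $\mathbb E[\tau h]=p\langle h\rangle/\langle s\rangle$. The variable $r-\tau s$ is exponential with mean one, so $\mathbb E[r]=p+1$.

The function $\tau s'(\omega)-r$ is a nonzero linear function of $(\tau,\tau\omega,r)$, and its mean is at least $\frac32p-p-1>0$. By Lemma 2.1, the set $\mathcal C\cap\{r\ge\tau s'\}$ has probability at most $1-1/e$. This set is the cone associated with $s^+$. Applying (14) with $j=0$ to both cones, we get

$$\int(s^+)^{-p}d\pi\le(1-1/e)\int s^{-p}d\pi\le e^{-1/3}\int s^{-p}d\pi .$$

Taking $p$th roots completes the proof. ∎

**Lemma 4.3 (The minimizing prices):** *Fix the models $\varphi^i$. For $\mathbf x\in X$ and positive weights, $J(\mathbf x,\cdot,\cdot)$ has a unique admissible minimizer, which is locally Lipschitz in $(\mathbf x,\boldsymbol\lambda)$. At this minimizer,*

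$$
B^i=\langle s^i\rangle,\qquad \nabla_{x^i}B^i=u^i,\qquad \mathbf v\in X,\qquad \sigma_X(-\mathbf y)=-\mathbf y^\top\mathbf v, \tag{15}
$$

*and the minimum value is*

$$
W=\sum_i\big[2B^i+\delta^i-u^{i\top}(v^i-x^i)\big]. \tag{16}
$$

*Proof:* The function $B$ is smooth on the admissible set. Along a nonzero direction in $(x,y,q)$, the derivative of $s$ is a nonzero affine function $\ell$ on $\mathcal Q$. With $I=\int s^{-p}d\pi$, the Cauchy–Schwarz inequality gives

$$(\ln I)''=\frac{p(p+1)\int\ell^2s^{-p-2}d\pi}{I}-\frac{p^2\big(\int\ell s^{-p-1}d\pi\big)^2}{I^2}\ge\frac{p\int\ell^2s^{-p-2}d\pi}{I}>0.$$

Thus $\ln B$, and hence $B$, has a positive definite Hessian in $(x,y,q)$.

Let $(\mathbf x,\boldsymbol\lambda)$ range over a compact set. The choice $y^i=0$, $q^i=3R^i$ gives $s^i\ge R^i$, so the infimum of $J$ is uniformly bounded above. We also have $J\ge\sum_i(q^i-y^{i\top}x^i+B^i)$, and $q^i-y^{i\top}x^i>0$ by (9). On a sublevel set of $J$, each $q-y^\top x$ and each $B$ is therefore bounded. By (10) and (12), so are $y$, $q$ and $s_1=\max s$.

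Let $s_0=\min s$, and shrink $\mathcal Q$ by the factor $s_0/s_1$ about a minimizer of $s$. By convexity, $s\le2s_0$ on the shrunken set. Hence

$$I\ge(s_0/s_1)^{p-1}(2s_0)^{-p}=2^{-p}s_1^{1-p}/s_0 .$$

So $s_0$ is bounded away from zero, and the sublevel set lies in a compact subset of the admissible set. It follows that a minimizer exists, is unique, and depends continuously on the parameters.

Write $J=\sigma_X(-\mathbf y)+P(\zeta,\theta)$, where $\zeta=(\mathbf y,\mathbf q)$ and $\theta=(\mathbf x,\boldsymbol\lambda)$. Locally, $\nabla^2_\zeta P\succeq\alpha\,\mathrm{Id}$ for some $\alpha>0$. For minimizers $\zeta,\zeta'$ at nearby parameters $\theta,\theta'$, monotonicity of $\partial\sigma_X$ gives

$$\alpha|\zeta-\zeta'|\le|\nabla_\zeta P(\zeta',\theta)-\nabla_\zeta P(\zeta',\theta')|.$$

This proves the Lipschitz property.

Differentiating (4) gives

$$(\nabla_xB,\nabla_yB,\partial_qB)=\frac{B}{\langle s\rangle}(u,v,-1).$$

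Stationarity in $q$ yields $B=\langle s\rangle$, and stationarity in $\mathbf y$ yields $\mathbf v\in\partial\sigma_X(-\mathbf y)$. This is (15). Finally, $B=\langle s\rangle=q+\langle\varphi\rangle-u^\top x-v^\top y$, so

$$
q-y^\top v+B=2B+\delta-u^\top(v-x). \tag{17}
$$

Summing over the agents gives (16). ∎

**Remark 4.1 (What the network computes):** Agent $i$ can form, from its own data, the convex surrogate cost

$$M^i(z)=\sup_{y,q}\{y^\top z-q-B^i(x^i,y,q)\}.$$

By stationarity and strict concavity, $(y^i,q^i)$ is the unique maximizer for $z=v^i$, and it is a maximizer for no other $z$. Hence $M^i(z)>M^i(v^i)+y^{i\top}(z-v^i)$ for $z\ne v^i$. Together with (15), this shows that $\mathbf v$ is the unique solution of (1) with the costs $M^i$. Solving that problem is the only joint task, and it uses no oracle. Given $v^i$, agent $i$ evaluates its trigger and runs (7) locally.

One exact implementation on any connected graph is to broadcast the constraint data, norms and initial state once, and then each sample. Every agent runs a copy of (7), with the clock $t$ paused while a sample travels.

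We can now state the convergence guarantee.

**Theorem 4.1 (Exponential convergence for convex costs):** *Under Assumptions 1 and 2, algorithm (7) is defined for all $t\ge0$ and has finitely many events in each bounded interval. Its trajectory satisfies $\mathbf x(t)\in X$, $\|\dot x^i\|\le2$ between events, and*

$$
F(\mathbf x(t))-F^\star\le4\bar Re^{-t},\qquad
\sum_{i\in\mathcal V}R^i\exp\Big(\frac{k^i(t)}{6p^i}\Big)\le11\bar Re^{t}. \tag{18}
$$

*In particular, every agent satisfies $k^i(t)\le6(2n^i+1)\big(t+\ln(11\bar R/R^i)\big)$.*

*Proof:* Between events, Lemma 4.3 makes the right side of (7a) locally Lipschitz. Since $\mathbf v\in X$, the solution stays in $X$, satisfies $\|\dot x^i\|\le2$, and continues until the next event.

We use $W$ as the Lyapunov function. The choice $y^i=0$, $q^i=3R^i$ gives $W(0)\le4\bar R$. During the flow, $W$ is continuous, and we bound $D^+W$ by holding the current minimizer fixed. By (15) and (16),

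$$D^+W\le\sum_i\big[u^{i\top}(v^i-x^i)-3B^i\big]=-W+\sum_i(\delta^i-B^i)\le-W.$$

At an event, each sampling agent has $z=v$ and $\delta\ge B=\langle s\rangle$. By Lemma 4.2, $J$ does not increase at the old minimizer, so $W$ does not increase.

Thus $W(t)\le4\bar Re^{-t}$ on every initial part of the run that has finitely many events. On such a part, (11) gives the error bound and

$$\sum_i\sqrt{\lambda^i(t)}\le(4\bar Re^{-t}\cdot30\bar R)^{1/2}\le11\bar Re^{-t/2}.$$

Substituting (8) gives the second inequality in (18). Every event increases some $k^i$, so this inequality bounds the number of events up to any finite time. Events therefore cannot accumulate. ∎

The start-up term $\ln(\bar R/R^i)$ still depends on the network. However, (18) shows that the agents that sample unusually often carry little of the total cost scale. This allows us to remove the term.

**Theorem 4.2 (An order-optimal budget for every agent):** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. There is a deterministic algorithm that returns $\mathbf x\in X$ with $F(\mathbf x)-F^\star\le\varepsilon\bar R$, in which each agent $i$ calls its oracle at most*

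$$K^i=\big\lceil12(2n^i+1)\ln(27/\varepsilon)\big\rceil$$

*times.*

*Proof:* Run (7) until $T=\ln(8/\varepsilon)$, with one change. Once agent $i$ has made $K^i$ calls, it finds numbers $c_j$ such that

$$c_l\ge c_j+g_j^\top(z_l-z_j)$$

for all pairs of its samples. This linear system is feasible, because the true cost values satisfy it. The agent then answers its later events with an active slope of

$$\tilde f^i(z)=\max_j\{c_j+g_j^\top(z-z_j)\}.$$

The function $\tilde f^i$ satisfies Assumption 2, and all the agent's earlier samples are also samples of $\tilde f^i$. Hence every finite initial part of the run is a run of (7) for the problem in which the agents that have switched so far have the costs $\tilde f^i$. Theorem 4.1 applies to it, with $k^i$ counting both real and simulated samples. In particular, the run reaches $T$.

Let $\mathcal I$ be the set of agents that have switched by then, and let $\tilde F$ be the modified total cost. For $i\in\mathcal I$ we have $\exp(k^i/(6p^i))\ge(27/\varepsilon)^2$. So (18) gives

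$$\sum_{i\in\mathcal I}R^i\le\frac{88}{729}\,\varepsilon\bar R<\frac{\varepsilon\bar R}8 .$$

It also gives $\tilde F(\mathbf x(T))-\tilde F(\mathbf x^\star)\le\varepsilon\bar R/2$, where $\mathbf x^\star$ solves (1). Both $f^i$ and $\tilde f^i$ vary by at most $2R^i$ on $\Omega^i$. Therefore

$$F(\mathbf x(T))-F^\star\le\frac{\varepsilon\bar R}2+4\sum_{i\in\mathcal I}R^i\le\varepsilon\bar R. \qquad ∎$$

An agent with many variables and a well-conditioned cost would prefer a count that does not grow with its dimension. Let $\mathcal S\subseteq\mathcal V$ be a nonempty set of such agents.

**Assumption 3:** For $i\in\mathcal S$, the cost $f^i$ is $\mu^i$-strongly convex with $L^i$-Lipschitz gradient on $\mathbb R^{n^i}$, in the Euclidean norm. The agent knows these constants, and its oracle returns $\nabla f^i$.

For $i\in\mathcal S$, put

$$\kappa^i=L^i/\mu^i,\qquad r^i=1+\sqrt{\kappa^i},\qquad h^i=f^i-\tfrac{\mu^i}2|\cdot|^2,$$

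and let $\bar\kappa=\max_{i\in\mathcal S}\kappa^i$. Such an agent keeps two vectors, initialized at $w^i=x^i(0)$ and $a^i=\nabla h^i(w^i)$. Its term $q^i+B^i$ in (6) is replaced by $|y^i-a^i|^2/(2\mu^i)$, and we set $v^i=(y^i-a^i)/\mu^i$. It follows

$$
\dot x^i=v^i-x^i,\qquad \dot a^i=\nabla h^i(w^i)-a^i. \tag{19a}
$$

At the ticks of its own independent Poisson clock of rate $r^i$, it makes one oracle call and updates

$$
w^+=w+\frac{v-w}{r},\qquad a^+=a+\frac{\nabla h(w^+)-\nabla h(w)}{r}. \tag{19b}
$$

The right sides use the values just before the tick. The agents outside $\mathcal S$ run (7) unchanged.

**Theorem 4.3 (Convex and strongly convex agents in one network):** *Let Assumptions 1–3 hold, and let $\mathbf x^\star$ solve (1). Almost surely, the algorithm is defined for all $t\ge0$ and $\mathbf x(t)\in X$. Moreover,*

$$\mathbb E[F(\mathbf x(t))-F^\star]\le4\bar\kappa\bar Re^{-t},\qquad \mathbb E\sum_{i\in\mathcal S}\frac{\mu^i}2|x^i(t)-x^{\star i}|^2\le4\bar Re^{-t}.$$

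*The expected numbers of oracle calls satisfy*

$$
\mathbb E\,k^i(t)\le\begin{cases}1+(1+\sqrt{\kappa^i})\,t,& i\in\mathcal S,\\[2pt] (2n^i+1)\big(9t+6\ln(14\bar R/R^i)\big),& i\notin\mathcal S.\end{cases}
$$

*Proof:* The new terms of $J$ are smooth, strongly convex and coercive in $y^i$. The proof of Lemma 4.3 therefore still gives a unique, locally Lipschitz minimizer, with $\mathbf a$ as a further parameter. It also gives $\mathbf v\in X$ and $\sigma_X(-\mathbf y)=-\mathbf y^\top\mathbf v$. The local identities in (15) and (17) hold for $i\notin\mathcal S$. Let $W$ again denote the minimum value.

For $i\in\mathcal S$, omitting the index, define

$$E(w)=h(w)-h(x^\star)-\nabla h(x^\star)^\top(w-x^\star)\ge0,$$

$$H=\tfrac\mu2|x|^2+\nabla h(x^\star)^\top(x-x^\star)+a^\top x^\star+E(w).$$

Our Lyapunov function is $V=W+\sum_{i\in\mathcal S}H^i$.

We first bound $V$ from below. For $i\notin\mathcal S$, the number

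$$m^i=q^i-y^{i\top}x^{\star i}-f^i(x^i)+f^i(x^{\star i})$$

is positive by (9). For $i\in\mathcal S$, we have $|y-a|^2/(2\mu)\ge(y-a)^\top x^\star-\frac\mu2|x^\star|^2$. Using $\sigma_X(-\mathbf y)\ge-\mathbf y^\top\mathbf x^\star$, we obtain

$$
V\ge G+\sum_{i\notin\mathcal S}(m^i+B^i)+\sum_{i\in\mathcal S}\frac{\mu^i}2|x^i-x^{\star i}|^2, \tag{20}
$$

where

$$G=\sum_{i\notin\mathcal S}\big[f^i(x^i)-f^i(x^{\star i})\big]+\sum_{i\in\mathcal S}\nabla f^i(x^{\star i})^\top(x^i-x^{\star i}).$$

By convexity, $G$ is at least the directional derivative of $F$ at $\mathbf x^\star$ toward $\mathbf x$, so $G\ge0$. Smoothness and (20) then give $F(\mathbf x)-F^\star\le\bar\kappa V$. For $i\notin\mathcal S$, (10) and (20) give $\lambda^i\le V(4V+22R^i)$, and hence

$$
\sqrt{\lambda^i}\le2V+6R^i. \tag{21}
$$

Next we bound $V(0)$. Take $y^i=0$ and $q^i=3R^i$ outside $\mathcal S$, and $y^i=\nabla f^i(x^i(0))$ in $\mathcal S$. Then $\sigma_X(-\mathbf y)\le\sum_{i\in\mathcal S}R^i$. For $i\in\mathcal S$, convexity of $h$ gives

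$$\frac{|y-a|^2}{2\mu}+H=\mu|x|^2+h(x)-h(x^\star)+a^\top x^\star\le y^\top x\le R.$$

Hence $V(0)\le4\bar R$.

As in Theorem 4.1, the events (7b) do not increase $V$, and agents outside $\mathcal S$ contribute nonpositive terms to $D^+V+V$. An agent in $\mathcal S$ contributes

$$
\begin{aligned}
\Phi&=-a^\top v-\tfrac\mu2|v|^2+H-v^\top\dot a+\dot H\\
&=E(w)-\nabla E(w)^\top(v-x^\star)-\tfrac\mu2|v-x|^2 .
\end{aligned}
$$

At one of its ticks, put $\Delta=\nabla h(w^+)-\nabla h(w)$. Holding the minimizer fixed shows that $V$ increases by at most

$$\Gamma=-\frac{\Delta^\top(v-x^\star)}r+\frac{|\Delta|^2}{2\mu r^2}+E(w^+)-E(w).$$

Since $v=w^++(r-1)(w^+-w)$, convexity of $E$ and (2) give

$$\nabla E(w^+)^\top(v-x^\star)\ge E(w^+)+(r-1)\Big[E(w^+)-E(w)+\frac{|\Delta|^2}{2L}\Big].$$

Because $r(r-1)\ge L/\mu$, it follows that

$$
\Phi+r\Gamma\le\Big(\frac1{2\mu r}-\frac{r-1}{2L}\Big)|\Delta|^2\le0. \tag{22}
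$$

Let $\Pi^i$ be the counting process of clock $i$. On every initial part of the run with finitely many events, we have shown that

$$
e^tV(t)\le4\bar R+\sum_{i\in\mathcal S}\Big[\int_0^te^\tau\Phi^i(\tau)\,d\tau+\int_0^te^\tau\Gamma^i(\tau-)\,d\Pi^i(\tau)\Big]. \tag{23}
$$

The functions $\Phi^i$ and $\Gamma^i$ are bounded, because $x^i$, $v^i$ and $w^i$ stay in $\Omega^i$. Almost surely, there are finitely many ticks in each bounded interval. Then (8), (21) and (23) rule out an accumulation of events.

The integrands against $d\Pi^i$ are bounded and predictable, so in expectation $d\Pi^i$ may be replaced by $r^i\,d\tau$. By (22), $\mathbb EV(t)\le4\bar Re^{-t}$. This proves both error bounds.

The count for $i\in\mathcal S$ follows from the rate of the clock. For $i\notin\mathcal S$, (8) and (21) give

$$\mathbb E\exp\big(k^i(t)/(6p^i)\big)\le14(\bar R/R^i)e^{3t/2},$$

and Jensen's inequality completes the proof. ∎

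## V. Discrete-time implementation and examples

For convex costs, neither the differential equation nor exact minimization is essential. Start from $\mathbf x\in X$, $y^i=0$, $q^i=3R^i$, $\lambda^i=(R^i)^2$ and no samples. Apply any descent method to $J$ jointly in $(\mathbf x,\mathbf y,\mathbf q)$. We require that its iterates be admissible, keep $\mathbf x\in X$, do not increase $J$, and converge to the joint minimizer if left to run. Interrupt it when one of the following tests holds, take the stated action, and restart it from the current point.

1. Some agent has $\delta^i-2R^i\|z^i-v^i\|\ge\frac12\langle s^i\rangle$, where $z^i$ is a point of $\Omega^i$ nearest to $v^i$ in the agent's norm. That agent samples at $z^i$ and multiplies $\lambda^i$ by $e^{1/(3p^i)}$.
2. The inequality $J\le3\sum_iB^i$ holds. All weights are halved.

**Theorem 5.1 (Discrete time with inexact minimization):** *Under Assumptions 1 and 2, each run of the descent method is interrupted after finitely many steps, and only finitely many samples precede each halving. After $l$ halvings,*

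$$F(\mathbf x)-F^\star\le4\bar R\,(5/6)^l,\qquad \sum_iR^i\exp\Big(\frac{k^i}{6p^i}\Big)\le11\bar R\,(5/3)^{l/2}.$$

*Proof:* The joint minimizer exists by Lemma 4.3 and compactness of $X$, and it is unique by strict convexity. At that point $z^i=v^i$ and $\langle s^i\rangle=B^i$. Optimality in $\mathbf x$ gives $\sum_iu^{i\top}(v^i-x^i)\ge0$.

If $\delta^i>B^i/2$ for some $i$, then test 1 holds strictly. Otherwise (16) gives $J\le\frac52\sum_iB^i$, and test 2 holds strictly. By continuity, one of the tests holds near the minimizer, so the descent method is interrupted.

Test 1 implies (13), because $\|g-u^i\|_*\le2R^i$. The first action therefore does not increase $J$. The second lowers $J$ by $\frac12\sum_iB^i\ge J/6$. Hence $J\le4\bar R(5/6)^l$. Both estimates now follow from (11) and $\lambda^i=(R^i)^22^{-l}e^{k^i/(3p^i)}$. The second estimate also bounds the number of samples before the next halving. ∎

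We close with three examples.

*Example 1 (Sums of low-dimensional functions):* Consider minimizing $\sum_if^i(\theta_{S_i})$ over $\theta\in[-1,1]^d$, where $f^i$ depends only on the coordinates in $S_i$ and satisfies Assumption 2. This is the problem of [5] on a box. Give each term its own copy of its variables, and impose agreement through the demand equations. By Theorem 4.2, term $i$ is queried $O(|S_i|\ln(1/\varepsilon))$ times, however the sets overlap. For a chain $\sum_if^i(\theta_i,\theta_{i+1})$ of any length, $\lceil60\ln(27/\varepsilon)\rceil$ subgradients of each term give error at most $\varepsilon\bar R$.

*Example 2 (Price-taking agents):* Suppose some agents have costs as in Assumption 2 but can only report a best response to a price. At an event, such an agent computes

$$z\in\arg\min_{z'\in\Omega^i}\{f^i(z')-u^{i\top}z'\}.$$

The pair $(z,u^i)$ is a sample, and it satisfies (13) because $g=u^i$. Theorems 4.1 and 4.2 therefore hold for any mixture of the two kinds of agent, with best responses counted as oracle calls.

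*Example 3 (Monotone equilibria):* Replace each subgradient oracle by a monotone map $T^i:\Omega^i\to\mathbb R^{n^i}$ with $\|T^i\|_*\le R^i$. Monotonicity gives $\varphi(x',T(x'))\le T(x')^\top x'$, so (9) becomes $q-y^\top x'>T(x')^\top(x-x')$. The proof of Theorem 4.1 uses the costs only through (9). That theorem therefore holds with $F(\mathbf x)-F^\star$ replaced by the nonnegative gap

$$\sup_{\mathbf x'\in X}\sum_iT^i(x'^i)^\top(x^i-x'^i).$$

Here there are no epigraphs to approximate, so the construction of [5] does not apply directly.

## VI. Conclusions

For convex costs with known subgradient bounds on compact convex sets, every agent of a resource allocation problem can be held to $O(n^i\ln(1/\varepsilon))$ gradient evaluations for a total error of $\varepsilon\bar R$. This is the worst-case order for an isolated agent, and it holds for any number of agents and demand equations. Smooth, strongly convex agents can take part at a sampling rate set by their own condition numbers. We have not bounded the work needed for the surrogate problems, and our bound on the number of sequential sampling stages is only the total number of samples. It remains open whether the same individual budgets can be met with inexpensive surrogates and a small amount of neighbor-to-neighbor communication.
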